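# SHARP SPOKE COUNTS FOR EXACT IDENTIFIABILITY IN 3D RADIAL PARALLEL MRI

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Receive coils allow an MRI scan to use fewer radial spokes. We determine how many spokes they save when the object is a finite sum of off-grid primitives and one trajectory must identify every such object. The setting is noiseless, with known sensitivities and continuously sampled spokes. No separation between primitives is assumed.

We prove two laws, each sharp up to absolute constants. (i) For $N$ anisotropic Gaussian primitives and sensitivities spanned by the $L$ lattice frequencies in a ball, the required number of spokes has order $\log N\cdot\log\log L/\log L$ once $N\ge(L+3)^{28}$. Almost every array attains this order, and no number of coils improves it. (ii) For $N$ point sources and the best array of $C\ge2$ unrestricted sensitivities, the order is $\log N\cdot\log\log(C\log N)/\log(C\log N)$, for large $N\ge C^{15}$. For point sources, a second coil thus gains an unbounded factor, while polylogarithmically many further coils gain only a constant.

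Both laws follow from an entropy inequality for the fibers of generic projections, which is sharp at every fiber size.

## 1 INTRODUCTION

### 1.1 Radial Parallel MRI

Coil $c\in\{1,\dots,C\}$, with sensitivity $s_c$, records from an object $\rho$ the signal

$$y_c(k)=\int_{\mathbb R^3}s_c(r)\rho(r)e^{-2\pi\mathrm i\,k\cdot r}\,dr. \tag{1}$$

A *spoke* with direction $\theta\ne0$ provides $y_c(t\theta)$ for all coils and all $t$ in an interval. Scan time is proportional to the number $S$ of spokes. The signals below are analytic in $t$, so we may take $t\in\mathbb R$.

We consider two classes of objects, with centers in the field of view $\Omega=[-\frac12,\frac12)^3$ and complex weights. The class $\mathcal P_N$ consists of sums of at most $N$ point sources $w\delta_\mu$. The class $\mathcal G_N$ consists of sums of at most $N$ Gaussian primitives,

$$\widehat\phi(k)=w\exp\left(-2\pi\mathrm i\,k\cdot\mu-2\pi^2k^\top\Sigma k\right),\qquad \Sigma\succ0 .$$

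A set of spokes *determines* a class if distinct members of the class always give distinct data.

Anonymous (2026) fits Gaussian primitives directly to radial data, using the sinusoidal coil model of Guerquin-Kern et al. (2012). For a set $\Lambda$ of $L$ frequencies, this model reads

$$s_c(r)=\sum_{\kappa\in\Lambda}\beta_{c,\kappa}e^{2\pi\mathrm i\,\kappa\cdot r},\qquad y_c(k)=\sum_{\kappa\in\Lambda}\beta_{c,\kappa}\,\widehat\rho(k-\kappa). \tag{2}$$

That work reconstructs 8000 primitives from as few as 256 spokes, and its theory concerns the conditioning of one primitive. It leaves open how many spokes make the full model identifiable, and what the coils contribute. By (2), one spoke probes $L$ parallel lines of $k$-space, which suggests a saving of a factor $L$, or $C$. We show that the worst-case saving is nearly logarithmic instead.

### 1.2 Finite Projections and Related Work

For voxel images, $C$ coils can reduce sampling by a factor of up to $C$ (Pruessmann et al., 1999). Linear gains are also known for sparse vectors under suitable random sampling (Chun & Adcock, 2017).

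With one uniform coil, a spoke is equivalent to a projection of the object onto a line. Matoušek et al. (2008) proved that order $\log N$ directions are necessary to determine all planar $N$-point sets, and that $O(\log N\log\log N)$ generic directions suffice. We take from them the use of algebraically independent directions. Dym et al. (2025) and Lester & Sørensen (2026) study the question for multisets in higher dimensions. For positive Gaussian mixtures in $\mathbb R^3$, Fraiman et al. (2024) showed that $10N-4$ lines suffice. None of these works involves coils. We make no claim of priority for the uniform-coil case. Our subject is the dependence on $L$ and $C$.

The closest entropy inequalities we know are the discrete Brascamp–Lieb inequalities for subspace designs of Brakensiek et al. (2025). Ours contains an additional logarithm, which we show is necessary. Our extremal sets are multivariable versions of the progressions used for sums of transcendental dilates by Konyagin & Łaba (2006). We also use the heat-flow count of sign changes from Kalai et al. (2010), and a simple case of the rank bound for design matrices of Barak et al. (2011).

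### 1.3 Contributions and Paper Organization

Throughout, $K$ and $c_0$ are positive absolute constants that may change from line to line, logarithms are natural unless marked, and

$$g(x)=\frac{\log(16+x)}{\log\log(16+x)} .$$

The function $g$ is increasing, and $g(x^2)\le2g(x)$ for $x\ge1$. Table 1 summarizes the results.

Table 1: Least number of spokes that determines the class from noiseless data, over all trajectories and all arrays of the stated type, up to absolute constants. $N_0$ is an absolute constant.

| Class | Sensitivities | Spokes | Range |
|---|---|---|---|
| $\mathcal G_N$ | the $L$ lattice modes in a ball, any $C$ | $\log N/g(L)$ | $N\ge(L+3)^{28}$ |
| $\mathcal P_N$ | $C\ge2$ arbitrary functions | $\log N/g(C\log N)$ | $N\ge\max(N_0,C^{15})$ |
| $\mathcal P_N$ | one arbitrary function | $\log N$ | $N\ge N_0$ |

**A sharp fiber inequality.** An object can be invisible only if its primitives collide in every projection, and coils force these collisions to be large. Section 2 shows that collisions of size $r$ in $S$ generic directions require $\exp(c_0Sg(r))$ primitives. It also constructs sets attaining this exponent.

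**Gaussian primitives with Fourier coils.** Section 3.1 proves the first row of Table 1. The upper bound holds for almost every array and trajectory. The lower bound holds for all of them.

**Point sources with arbitrary coils.** Section 3.2 proves the other two rows. The upper bound for $C\ge2$ uses generic polynomial sensitivities of degree at most $2N$. With these, two coils already force collisions whose size is proportional to the number of spokes.

The proofs of the three tools from Section 2 are in Appendices A, B and C.

## 2 METHODS

### 2.1 Invisible Objects and Fibers

An object is *invisible* on a spoke if all its coil signals vanish there. If two members of $\mathcal G_N$ or $\mathcal P_N$ have the same data, their difference is an invisible sum of at most $2N$ distinct primitives with nonzero weights. We index these primitives by $p\in P$.

A *fiber* of the spoke $\theta$ is a maximal set of primitives sharing the values of $\theta\cdot\mu_p$ and $\theta^\top\Sigma_p\theta$. For point sources, $\Sigma_p=0$.

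**Lemma 1** (Splitting). *A sum of point sources is invisible on $\theta$ if and only if every fiber $T$ and every coil satisfy*

$$\sum_{p\in T}w_ps_c(\mu_p)=0. \tag{3}$$

*Under (2), a sum of Gaussian primitives is invisible on $\theta$ if and only if every fiber $T$ and every coil satisfy*

$$\sum_{\kappa\in\Lambda}\beta_{c,\kappa}\sum_{p\in T}\widehat\phi_p(-\kappa)\,e^{4\pi^2t\,\theta^\top\Sigma_p\kappa}=0\qquad\text{for all }t. \tag{4}$$

*Proof.* We have

$$\widehat\phi_p(t\theta-\kappa)=\widehat\phi_p(-\kappa)\exp\left(-2\pi^2t^2\theta^\top\Sigma_p\theta-2\pi\mathrm it\,\theta\cdot\mu_p+4\pi^2t\,\theta^\top\Sigma_p\kappa\right).$$

The functions $e^{at^2+bt}$ with distinct $(a,b)$ are linearly independent, and different fibers have different $(a,\operatorname{Im}b)$. The same independence gives (3). □

We call $\theta_1,\dots,\theta_S$ *generic* if all their coordinates are algebraically independent over $\mathbb Q$. Independent uniformly random lines almost surely have generic direction vectors.

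We use one standard fact about transcendence degree. If $x_1,\dots,x_m$ satisfy $\varrho$ independent affine equations with coefficients in a field $\mathbb K\supset\mathbb F$, then

$$\operatorname{trdeg}_{\mathbb F}\mathbb F(x_1,\dots,x_m)\le\operatorname{trdeg}_{\mathbb F}\mathbb K+m-\varrho. \tag{5}$$

### 2.2 The Fiber Inequality

Identify a primitive with the polynomial $p(x)=\mu\cdot x+x^\top\Sigma x$. Primitives in the same fiber of $\theta$ then have the same value $p(\theta)$.

**Theorem 1** (Fiber inequality). *Let $P$ be a finite nonempty set of real polynomials on $\mathbb R^d$, all in the span of $D$ fixed monomials. Let $\theta_1,\dots,\theta_S\in\mathbb R^d$ be generic, and put $Q_i(p)=\{q\in P:q(\theta_i)=p(\theta_i)\}$. For every $h\ge1$,*

$$\frac1{|P|}\sum_{p\in P}\sum_{i=1}^S\min\big(h,\log|Q_i(p)|\big)\le172\,D\,\log_2(2h)\,\log|P|. \tag{6}$$

The polynomials may depend on the spokes in any way. Taking $h=\log(16+r)$ gives the form we use.

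**Corollary 1.** *If $r\ge2$ and a fraction at least $\delta$ of the pairs $(p,i)$ satisfy $|Q_i(p)|\ge r$, then*

$$S\le K D\,\delta^{-1}\log|P|/g(r).$$

### 2.3 Sets with Large Fibers

**Proposition 1.** *Let $M\ge4$ be an integer and $b=\lfloor\log_2\log_2M\rfloor$. For any nonzero $\theta_1,\dots,\theta_S\in\mathbb R^3$, every neighborhood of the origin contains a nonempty set $P$ with*

$$|P|\le M^{14\lceil S/b\rceil},\qquad |\theta_i\cdot P|\le|P|/M\quad(i=1,\dots,S).$$

For each $i$, at least half of the points of this set lie in fibers of size at least $M/2$. Taking $M=\lceil2e^h\rceil$ and $S\ge b$ shows that the factor $\log_2(2h)$ in (6) has the correct order for every $h$.

### 2.4 Fourier Coils Force Large Fibers

**Proposition 2.** *Let $\Lambda=\{\kappa\in\mathbb Z^3:|\kappa|\le R\}$, and suppose the coefficients of one coil are algebraically independent over $\mathbb Q$. If a fiber of $r\ge1$ Gaussian primitives satisfies (4) for that coil and some $\theta\neq0$, then $r>(R/58)^{1/5}$.*

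## 3 RESULTS

### 3.1 Gaussian Primitives with Fourier Coils

**Theorem 2.** *Assume the coil model (2).*

*(a) Let $\Lambda=\{\kappa\in\mathbb Z^3:|\kappa|\le R\}$ with $R\ge1$, and suppose the coefficients of one coil are algebraically independent over $\mathbb Q$. This holds for almost every array with any $C\ge1$. Then any $S\ge K(1+\log N/g(L))$ generic spokes determine $\mathcal G_N$.*

*(b) Let $\Lambda\subset\mathbb R^3$ be any set of $L$ frequencies, and let $N\ge(L+3)^{28}$. If $S$ spokes determine $\mathcal G_N$ or $\mathcal P_N$ for some array, with any number of coils, then $S\ge c_0\log N/g(L)$.*

*Proof.* (a) Suppose a nonzero object with primitive set $P$, $|P|\le2N$, is invisible on all spokes. We may assume $S\ge12$.

If $\{p\}$ is a fiber of $\theta_i$, then (4) forces two exponents to coincide. Hence $\theta_i^\top\Sigma_p(\kappa-\kappa')=0$ for some $\kappa\ne\kappa'$. This is a nontrivial linear equation for $\theta_i$ over the field generated by the six entries of $\Sigma_p$. By (5) and genericity, it occurs for at most six spokes per primitive.

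Together with Proposition 2, this shows that at least half of the pairs $(p,i)$ satisfy

$$|Q_i(p)|\ge r_0:=\max\big(2,(R/58)^{1/5}\big).$$

Since $L\le(3R)^3$, we have $g(r_0)\ge c_0g(L)$. Corollary 1 with $D=9$ gives $S\le K\log(2N)/g(L)$. Larger values of $S$ therefore admit no invisible object.

(b) Put $M=(L+3)^2$ and $b=\lfloor\log_2\log_2M\rfloor$, so that $bL<M$. Split the spokes into $m=\lceil S/b\rceil$ batches of at most $b$ spokes. For batch $a$, Proposition 1 gives a set $P_a$ of at most $M^{14}$ points in the ball of radius $1/(4m)$. Impose on weights $(w_\mu)_{\mu\in P_a}$ the equations

$$\sum_{\mu\in T}w_\mu e^{2\pi\mathrm i\,\kappa\cdot\mu}=0$$

for every $\kappa\in\Lambda$ and every fiber $T$ of every spoke in the batch. There are at most $bL|P_a|/M<|P_a|$ equations, so they have a nonzero solution. The resulting measure $\eta_a$ satisfies $\widehat\eta_a(t\theta_i-\kappa)=0$ for all $t$, all $\kappa\in\Lambda$ and all spokes in the batch.

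The convolution $\eta=\eta_1*\dots*\eta_m$ is nonzero, because its Fourier transform is a product of nonzero entire functions. It has at most $M^{14m}$ atoms, all in $\Omega$. By (2) it is invisible on all spokes for every array, and so is its convolution with any centered Gaussian.

Determination therefore requires $M^{14m}>N$. As $N\ge M^{14}$,

$$S>b\left\lfloor\frac{\log N}{14\log M}\right\rfloor\ge c_0\frac{\log N}{g(L)}. \qquad\square$$

The lower bound uses primitives with one arbitrary common covariance. Restricting scales or orientations therefore does not reduce the order of $S$.

### 3.2 Point Sources with Arbitrary Coils

**Theorem 3.** *Let $C\ge2$ and $N\ge3$.*

*(a) Let the spokes be generic, and let $s_1,\dots,s_C$ be complex polynomials of degree at most $2N$. Suppose the real and imaginary parts of all their coefficients are algebraically independent over the field $\mathbb F$ generated by the spoke coordinates, as holds almost everywhere. If $S\ge K(1+\log N/g(C\log N))$, the spokes determine $\mathcal P_N$.*

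*(b) Let $s_1,\dots,s_C:\Omega\to\mathbb C$ be arbitrary functions, and let $N\ge\max(N_0,C^{15})$. If $S$ spokes determine $\mathcal P_N$, then $S\ge c_0\log N/g(C\log N)$.*

*Proof.* (a) Suppose an object with $n$ distinct sources, $1\le n\le2N$, and nonzero weights is invisible. Call its support $P$. We may assume $S\ge512$.

For $T\subset P$, let $\mathbb K_T$ be generated over $\mathbb F$ by the coordinates of the points of $T$ and by the real and imaginary parts of the values $s_c(\mu_p)$, $p\in T$. Polynomials of degree at most $2N$ interpolate arbitrary values on $T$. The real coefficients therefore satisfy $2C|T|$ independent affine equations over $\mathbb K_T$, and (5) gives

$$\operatorname{trdeg}_{\mathbb F}\mathbb K_T\ge2C|T|. \tag{7}$$

**Each fiber is large compared with $C$.** Let $T$ be a fiber of size $r$. By (3), one value per coil is determined by the other values and the weights. Hence (7) gives $2Cr\le3r+2r+2C(r-1)$, that is, $r\ge2C/5$. If $r=1$, all values vanish and (7) gives $2C\le3$, which is false. So $r\ge\max(2,2C/5)$, and Corollary 1 yields

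$$S\,g(C)\le K\log(2N). \tag{8}$$

**Many weight vectors are invisible to a uniform coil.** Let $G\subset\mathbb R^P$ be the space of vectors that sum to zero on every fiber of every spoke, and let $\gamma=\dim G$. This space is defined over $\mathbb Q$. By (3), it contains the real and imaginary parts of each vector $(w_ps_c(\mu_p))_p$. These $2C$ vectors together have transcendence degree at most $2C\gamma$.

The positions are determined over $\mathbb F$ by their projections on $\theta_1,\theta_2,\theta_3$. Each of these projections takes at most $n/2$ values. Counting also the $2n$ real parameters of the weights, (7) gives

$$2Cn\le\tfrac32n+2n+2C\gamma,\qquad\text{so}\qquad\gamma\ge n/8. \tag{9}$$

**Many fibers are large compared with $S$.** Call a fiber *small* if it has at most $S/256$ points. Let $P'$ be the set of points lying in a small fiber for at least $S/2$ spokes. Let $A$ be the incidence matrix whose rows are the small fibers of all spokes and whose columns are the points of $P'$.

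Write $A^\top A=\Delta+O$ with $\Delta$ diagonal and $O$ off-diagonal. The diagonal entries of $\Delta$ are at least $S/2$. Any three spokes span $\mathbb R^3$, so the entries of $O$ are at most 2. Its row sums are at most $S^2/256$. Thus $\|O\|_F^2\le nS^2/128$.

Let $\Pi$ be the orthogonal projection onto $\ker A$, of rank $\gamma'$. Then

$$0=\operatorname{tr}(\Pi A^\top A)\ge\gamma'S/2-\sqrt{\gamma'}\,\|O\|_F,$$

so $\gamma'\le n/32$. Vectors of $G$ supported on $P'$ lie in $\ker A$, so $\gamma\le\gamma'+|P\setminus P'|$. By (9), $|P\setminus P'|\ge3n/32$. At least $3/64$ of the pairs $(p,i)$ therefore have $|Q_i(p)|>S/256$, and Corollary 1 yields

$$S\,g(S)\le K\log(2N). \tag{10}$$

If $C\ge\log N$, then $g(C\log N)\le2g(C)$ and we use (8). If $C<\log N$ and $S\ge\sqrt{\log N}$, then $g(C\log N)\le4g(S)$ and we use (10). In the remaining case, $S<\sqrt{\log N}\le K\log N/g(\log^2N)$. Every case gives $S\le K\log N/g(C\log N)$, which proves (a).

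(b) We may assume $S\le\log N$. Apply Proposition 1 with $M=\lceil C\log N\rceil+4$ to obtain $P\subset\Omega$. The conditions (3) are at most $CS|P|/M<|P|$ linear equations, so $P$ supports a nonzero invisible object. Determination requires $M^{14\lceil S/b\rceil}>N$. The assumption on $N$ gives $N\ge M^{14}$, and therefore

$$S>b\left\lfloor\frac{\log N}{14\log M}\right\rfloor\ge c_0\frac{\log N}{g(C\log N)}. \qquad\square$$

**One coil.** A single sensitivity must be nowhere zero to determine $\mathcal P_N$, and it can then be absorbed into the weights. Theorem 2(b) with $L=1$ and Corollary 1 with $r=2$ give the last row of Table 1.

## 4 DISCUSSION

**Modes and coils.** For Gaussian primitives under (2), the order of $S$ depends on the number of modes and not on the number of coils. Even $L=N^a$ modes, for fixed $0<a\le1/30$, leave a requirement of order $\log\log N$ spokes. On the other hand, Proposition 2 shows that a single spoke suffices for a generic coil once $R\ge58(2N)^5$.

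**The second coil.** For point sources, two generic coils lower the order from $\log N$ to $\log N\cdot\log\log\log N/\log\log N$. Using $(\log N)^a$ coils, for fixed $a$, does not lower it further. By Theorem 2(b), no array with a bounded number of Fourier modes achieves this gain.

**Scope.** The theorems concern worst-case uniqueness from exact data with known sensitivities. The lower bounds remain valid for finitely many noisy samples, since they exhibit objects with identical signals. The upper bounds provide neither a noise stability estimate nor an efficient algorithm. The constants are not optimized, and the results do not predict a spoke count at $N=8000$ and $L=125$.

**Summary.** In the ranges of Table 1, parallel imaging reduces the number of spokes needed for exact identification by a factor of order $g(L)$ for Gaussian primitives with Fourier coils. For point sources with $C\ge2$ unrestricted coils, the factor is $g(C\log N)$.

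## 5 AI USE STATEMENT

The results and text were produced by an AI system. The proofs have not been checked by a proof assistant.

## REFERENCES

Anonymous. Fourier-dual Gaussian representations for 3D non-Cartesian parallel MRI reconstruction. arXiv:2612.26308, 2026.

B. Barak, Z. Dvir, A. Wigderson, and A. Yehudayoff. Rank bounds for design matrices with applications to combinatorial geometry and locally correctable codes. In *STOC*, 2011.

J. Brakensiek, Y. Chen, M. Dhar, and Z. Zhang. Combinatorial bounds for list recovery via discrete Brascamp–Lieb inequalities. Preprint, 2025.

I. Y. Chun and B. Adcock. Compressed sensing and parallel acquisition. *IEEE Transactions on Information Theory*, 63(8), 2017.

N. Dym, M. Wellershoff, E. Tsoukanis, D. Levy, and R. Balan. Quantitative bounds for sorting-based permutation-invariant embeddings. arXiv:2510.22186, 2025.

R. Fraiman, L. Moreno, and T. Ransford. A Cramér–Wold theorem for mixtures. arXiv:2410.22038, 2024.

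M. Guerquin-Kern, L. Lejeune, K. P. Pruessmann, and M. Unser. Realistic analytical phantoms for parallel magnetic resonance imaging. *IEEE Transactions on Medical Imaging*, 31(3), 2012.

A. T. Kalai, A. Moitra, and G. Valiant. Efficiently learning mixtures of two Gaussians. In *STOC*, 2010.

S. Konyagin and I. Łaba. Distance sets of well-distributed planar sets for polygonal norms. *Israel Journal of Mathematics*, 152, 2006.

C. G. Lester and R. H. Sørensen. How many sorted projections determine any $n$ points in $k$ dimensions? arXiv:2611.06470, 2026.

J. Matoušek, A. Přívětivý, and P. Škovroň. How many points can be reconstructed from $k$ projections? *SIAM Journal on Discrete Mathematics*, 22(4), 2008.

G. Pólya. Qualitatives über Wärmeausgleich. *Zeitschrift für Angewandte Mathematik und Mechanik*, 13, 1933.

K. P. Pruessmann, M. Weiger, M. B. Scheidegger, and P. Boesiger. SENSE: Sensitivity encoding for fast MRI. *Magnetic Resonance in Medicine*, 42(5), 1999.

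# APPENDIX

## A Proof of the Fiber Inequality

We encode $P$ by words with $S$ nested levels of blocks, one level per spoke. At level $i$ we construct weights that sum to at most one on every fiber of $\theta_i$. Their logarithmic cost is bounded by the increments of three potentials, and these increments telescope over $i$.

### A.1 Setting

Write $p(x)=\sum_{\alpha=1}^Dp_\alpha x^{e_\alpha}$ with distinct exponents $e_\alpha\in\mathbb N^d$. Let $\mathbb F=\mathbb Q(\theta_1,\dots,\theta_S)$, and let $V\subset\mathbb R$ be the $\mathbb F$-span of all the coefficients $p_\alpha$. Since $\mathbb F$ is infinite, some $\mathbb F$-linear map $\psi:V\to\mathbb F$ is injective on this finite set of coefficients. After clearing denominators,

$$\psi(p_\alpha)=\sum_{m\in J^S}Z_{\alpha,m}(p)\,\theta_1^{m_1}\cdots\theta_S^{m_S},\qquad Z_{\alpha,m}(p)\in\mathbb Q,$$

for a finite set $J\subset\mathbb N^d$. The map $p\mapsto Z(p)$ is injective. Order $\mathbb N^d$ lexicographically, and then order $J^S$ lexicographically with $m_1$ most significant.

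A *block of depth $i$* is a prefix $u\in J^i$. Let $Z_u$ be the part of $Z$ whose indices $m$ extend $u$, and let $Z_{<u}$ be the part with earlier indices. For $i<S$, view $Z_u$ as an array with rows $\alpha$ and columns $j\in J$. Its entry $Z_{\alpha,uj}$ is row $\alpha$ of the child block $uj$, treated as one symbol.

Given two distinct arrays, record for each row in which they differ the first column of disagreement. Call a set of arrays *staggered* if, for any two distinct members, the recorded columns are not all equal.

**Lemma 2.** *If $Q=Q_i(p)$ and $u$ has depth $i-1$, then $\{Z_u(q):q\in Q\}$ is staggered.*

*Proof.* Let $q,q'\in Q$ with $Z_u(q)\ne Z_u(q')$. By $\mathbb F$-linearity,

$$\sum_\alpha\theta_i^{e_\alpha}\big(\psi(q_\alpha)-\psi(q'_\alpha)\big)=0.$$

By genericity this is a polynomial identity. Extract the coefficient of $\theta_1^{u_1}\cdots\theta_{i-1}^{u_{i-1}}$. If row $\alpha$ first differs in column $j_\alpha$, its term has lowest $\theta_i$-exponent $j_\alpha+e_\alpha$. The least of these exponents must occur twice. Since the $e_\alpha$ are distinct, two of the $j_\alpha$ differ. □

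Now choose $p$ uniformly from $P$, so that $Z$ is random. For each $m\in J^S$ and each possible value of $Z_{<m}$, fix a most likely value of $Z_m$ as the *default*. A block is *active* if it contains a non-default $Z_m$. Write $A_u$ for the indicator of this event, and put

$$\sigma_u=-\log\Pr(Z_u\mid Z_{<u}),$$

evaluated at the realized values. We use three immediate properties:

- (P1) Given $Z_{<u}$, exactly one value of $Z_u$ is inactive, and it has positive probability.
- (P2) If $u$ is active, then $\sigma_u\ge\log2$.
- (P3) $\sigma_u=\sum_j\sigma_{uj}$, and the sum of $\sigma_u$ over all blocks of one depth is $\log|P|$.

Finally, let $\mathcal T$ be the set of powers of two in $[\frac12,h]$. Define the subadditive function

$$\varphi(\sigma)=\sum_{t\in\mathcal T}\min(\sigma,t).$$

### A.2 A Comparison of Two Predictors

**Lemma 3.** *For probability laws $\nu\ll\nu'$ on a finite set,*

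$$\sum_x\nu(x)\Big(\log\frac1{\nu'(x)}-3\log\frac1{\nu(x)}\Big)_+\le7\,\mathrm{KL}(\nu\|\nu').$$

*Proof.* Put $\lambda=\log(\nu(x)/\nu'(x))$. A summand is nonzero only if $\lambda>2\log(1/\nu(x))$, and it is then at most $\nu(x)\lambda$.

Suppose first that $\nu(x)\le\frac12$. Then $\lambda>1$, so $\nu(x)\lambda-\nu(x)+\nu'(x)\ge\nu(x)\lambda/3$. The expressions on the left are nonnegative for all $x$ and sum to $\mathrm{KL}$. Such points therefore contribute at most $3\,\mathrm{KL}$.

At most one point has $\nu(x)>\frac12$. If its summand is nonzero, put $\delta=1-\nu(x)$ and $y=\nu(x)\lambda$. Then $\delta\le\log(1/\nu(x))<\lambda/2<y$ and $1-\nu'(x)\le\delta+y$. Merging all other points into one gives

$$\mathrm{KL}\ge y-\delta\log(1+y/\delta)\ge(1-\log2)\,y.$$

This point contributes at most $4\,\mathrm{KL}$. □

### A.3 One Block

Fix a block $u$ of depth less than $S$, and condition on a value of $Z_{<u}$. In this subsection we drop $u$ from the notation. Thus $Z$ is an array with columns $Z_j$, and $\sigma=\sum_j\sigma_j$. With $H$ denoting entropy and $I$ mutual information, define

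$$f=\sum_jH(A_j\mid Z_{<j})-H(A),\qquad \tau=\mathbb E\Big[\sum_j\varphi(\sigma_j)-\varphi(\sigma)\Big],\qquad \iota=\sum_{\alpha,j}I(Z_{\alpha,j};Z_{<j}\mid Z_{\alpha,<j}).$$

**Lemma 4** (Block weights). *There is a function $W$ from the support of $Z$ to $[0,1]$ whose sum over every staggered subset is at most 1, and such that*

$$\mathbb E\min\big(h,-\log W(Z)\big)\le8Df+14D\tau+7\iota.$$

*Proof.* Let $\epsilon=\Pr(A=1)$. If $\epsilon=0$, the array is deterministic and we take $W=1$. Assume $\epsilon>0$, and let $z^\circ$ be the inactive array.

**Nodes.** A *node* is a pair $v=(j,z_{<j})$ of positive probability $\Pr(v)$. Put $\epsilon_v=\Pr(A_j=1\mid v)$, and write $v_j(z)$ for the node of $z$ at column $j$. The nodes $v_j(z^\circ)$ form the *main path*. Every other node already contains an active column.

Let $q_j$ be the probability that the first active column is $j$, so that $\sum_jq_j=\epsilon$. The main-path terms of $\sum_jH(A_j\mid Z_{<j})$ add up to the entropy of the first active column, with "none" as an extra value. Writing $h_2$ for binary entropy, we obtain

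$$f=f_1+f_2,\qquad f_1=\sum_jq_j\log\frac\epsilon{q_j},\qquad f_2=\sum_{v\text{ off path}}\Pr(v)\,h_2(\epsilon_v). \tag{11}$$

**A distribution on nodes.** Off the main path, put $\omega(v)=\frac12\Pr(v)^2\epsilon_v$, and let $\eta$ be the sum of these numbers. Then $2\eta$ is the expected sum of $\Pr(v_j(Z))$ over the active columns $j$ after the first.

By (P2), a node preceded by $l$ active columns has probability at most $2^{-l}$. Hence $2\eta$ is at most the probability that two or more columns are active. On that event, the term $t=\frac12$ contributes at least $\frac12$ to $\sum_j\varphi(\sigma_j)-\varphi(\sigma)$. Therefore

$$\eta\le\min(\tfrac12,\tau),\qquad-\log(1-\eta)\le2\tau. \tag{12}$$

On the main path, put $\omega(v_j(z^\circ))=(1-\eta)q_j/\epsilon$. Then $\omega$ is a probability distribution on nodes.

**The weights.** Let $\ell_{\alpha,j}=-\log\Pr(Z_{\alpha,j}\mid Z_{\alpha,<j})$ be the cost of predicting an entry from its own row. Define

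$$W(z)=\sum_j\omega(v_j(z))\exp\Big(-\sum_{j'>j}\sum_\alpha\ell_{\alpha,j'}(z)\Big).$$

Fix a node $v$ at column $j$. Independently for every row, every column $j'>j$ and every possible history of that row before $j'$, draw a symbol from the corresponding conditional law. The exponential above is the probability that $z$ agrees with the draws along its own row histories.

If two arrays through $v$ both agree with the draws, each row in which they differ first differs in column $j$. They cannot both belong to a staggered set. The exponentials therefore sum to at most 1 over the members of such a set that pass through $v$. Averaging with $\omega$ proves the first claim. It also gives $W\le1$, since singletons are staggered.

**Changing predictors.** Put

$$\sigma_{\alpha,j}=-\log\Pr(Z_{\alpha,j}\mid Z_{<j})\le\sigma_j,\qquad \xi=\sum_{\alpha,j}(\ell_{\alpha,j}-3\sigma_{\alpha,j})_+.$$

Lemma 3, applied conditionally on $Z_{<j}$, gives $\mathbb E\xi\le7\iota$. With $\sigma_{>j}=\sum_{j'>j}\sigma_{j'}$,

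$$W(z)\ge e^{-\xi}\sum_j\omega(v_j(z))\,e^{-3D\sigma_{>j}}. \tag{13}$$

**The inactive array.** Jensen's inequality and (12) give

$$-\log W(z^\circ)\le\xi+2\tau+3D\sum_j\frac{q_j}\epsilon\,\sigma_{>j}(z^\circ).$$

Since $\sigma_{>j}(z^\circ)=\log\big(1+\sum_{j'>j}q_{j'}/(1-\epsilon)\big)$, we have $\Pr(z^\circ)\,\sigma_{>j}(z^\circ)\le\sum_{j'>j}q_{j'}$. The last term therefore contributes to the expectation at most

$$3D\sum_{j<j'}\frac{q_jq_{j'}}\epsilon=\frac{3D}2\sum_jq_j\Big(1-\frac{q_j}\epsilon\Big)\le\frac{3D}2f_1. \tag{14}$$

**Active arrays.** Let $z\ne z^\circ$. Let $j_1$ be its first active column, and let $j^*$ be an active column with the largest $\sigma_j$. Define

$$a=\log\frac\epsilon{q_{j_1}}+\sum_{j>j_1}\log\frac1{\Pr(A_j=A_j(z)\mid z_{<j})},\qquad b=\sum_{j\text{ active},\ j\ne j^*}\sigma_j .$$

By (11), $\mathbb E[a\,\mathbf 1_{Z\ne z^\circ}]=f$.

Put $\pi=\Pr(v_{j_1}(z))$. Then $q_{j_1}\le\pi-(1-\epsilon)\le\epsilon\pi$, so $\sigma_{<j_1}=\log(1/\pi)\le\log(\epsilon/q_{j_1})$. For an inactive column $j>j_1$, (P1) shows that $\sigma_j$ equals its term in $a$. Hence

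$$\sigma-\sigma_{j^*}\le a+b.$$

Let $v=v_{j^*}(z)$. If $j^*=j_1$, then $-\log\omega(v)\le2\tau+a$. Otherwise $b\ge\log2$, and

$$-\log\omega(v)=\log2+2\sigma_{<j^*}+\log(1/\epsilon_v)\le3(a+b).$$

Keeping only the term $j^*$ in (13) gives $-\log W(z)\le\xi+2\tau+6D(a+b)$. Consequently,

$$\min(h,-\log W(z))\le\xi+2\tau+6Da+6D\min(h,b). \tag{15}$$

It remains to bound $\min(h,b)$. Let $t$ be the largest element of $\mathcal T$ with $t\le\sigma_{j^*}$, which exists by (P2). Its contribution to $\sum_j\varphi(\sigma_j)-\varphi(\sigma)$ is $\sum_{j\ne j^*}\min(\sigma_j,t)$. If $\sigma_{j^*}<2t$, this is at least $b/2$. Otherwise $t=\max\mathcal T>h/2$, and it is at least $\min(b,t)\ge\min(h,b)/2$. The other elements of $\mathcal T$ contribute nonnegatively. Thus

$$\mathbb E[\min(h,b)\mathbf 1_{Z\ne z^\circ}]\le2\tau.$$

Combining this with (14) and (15) bounds the total expectation by $7\iota+2\tau+\frac{15}2Df+12D\tau$, which proves the lemma. □

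### A.4 Telescoping over the Spokes

With sums over the blocks $u$ of depth $i$, define

$$F_i=\sum_uH(A_u\mid Z_{<u}),\qquad T_i=\mathbb E\sum_u\varphi(\sigma_u),\qquad U_i=\sum_u\sum_\alpha H(Z_{\alpha,u}\mid Z_{<u}).$$

These quantities are nonnegative. By the chain rule and (P3),

$$F_S\le\log|P|,\qquad T_S\le(2+\log_2h)\log|P|,\qquad U_0\le D\log|P|. \tag{16}$$

Average $f$, $\tau$ and $\iota$ over $Z_{<u}$ and sum over the blocks of depth $i-1$. The results are $F_i-F_{i-1}$, $T_i-T_{i-1}$ and $U_{i-1}-U_i$, respectively.

Let $W_i(p)$ be the product over these blocks of the weights from Lemma 4, each conditioned on $Z_{<u}(p)$. Since $\min(h,\cdot)$ is subadditive on $[0,\infty)$,

$$\mathbb E\min(h,-\log W_i)\le8D(F_i-F_{i-1})+14D(T_i-T_{i-1})+7(U_{i-1}-U_i).$$

Summing over $i$ and using (16),

$$\sum_{i=1}^S\mathbb E\min(h,-\log W_i)\le43\,D\log_2(2h)\log|P|. \tag{17}$$

Let $Q=Q_i(p)$. Lemmas 2 and 4, applied from the last block to the first, give $\sum_{q\in Q}W_i(q)\le1$. Conditionally on $Q$, Markov's inequality then gives $\Pr(-\log W_i\le x)\le e^x/|Q|$. With $x_0=\min(h,\log|Q|)$,

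$$\mathbb E\big[\min(h,-\log W_i)\mid Q\big]\ge\int_0^{x_0}(1-e^{x-x_0})\,dx=x_0-1+e^{-x_0}\ge\frac{x_0}4 .$$

The last step holds because $x_0=0$ or $x_0\ge\log2$. Together with (17), this proves Theorem 1. □

## B Construction of Sets with Large Fibers

We prove Proposition 1, starting with one batch of $b$ spokes. Directions may be repeated to fill a batch.

Choose independent vectors $v_1,v_2\in\mathbb R^3$ with $\theta_i\cdot v_2\ne0$ for all $i$. On points $xv_1+yv_2$, the $i$-th projection is a nonzero multiple of $y-\tau_ix$ for some real $\tau_i$. For an integer $B\ge1$, put

$$A(B)=\Big\{\sum_{E\subset\{1,\dots,b\}}a_E\prod_{l\in E}\tau_l\ :\ a_E\in\mathbb Z,\ |a_E|\le B\Big\}.$$

Let $A_i(B)$ be the analogous set using only subsets $E$ that omit $i$. No independence of the $\tau_i$ is assumed.

There are $2^b\le\log_2M$ coefficients $a_E$. Hence $|A(1)|\le M^2$. Every integer in $[-2B,2B]$ lies in $\{-B,B\}+[-B,B]$, so $|A(2B)|\le M|A(B)|$. Also $|A(B)|\to\infty$. We can therefore choose a power of two $B$ with

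$$M^6\le|A(B)|\le M^7.$$

Take $P=A(B)\times A(B)$, so that $|P|\le M^{14}$. Adding $(z,\tau_iz)$ with $z\in A_i(B)$ preserves $y-\tau_ix$ and maps $P$ into $A(2B)\times A(2B)$. Thus

$$|\theta_i\cdot P|\,|A_i(B)|\le|A(2B)|^2\le M^2|P|.$$

Since $A(B)=A_i(B)+\tau_iA_i(B)$, we have $|A_i(B)|\ge|A(B)|^{1/2}\ge M^3$. This gives $|\theta_i\cdot P|\le|P|/M$.

For general $S$, construct a set $P_a$ for each of the $\lceil S/b\rceil$ batches. Dilate these sets by successively smaller factors, so that their Minkowski sum $P$ is direct and lies in the prescribed neighborhood. If spoke $i$ belongs to batch $a$, then

$$|\theta_i\cdot P|\le|\theta_i\cdot P_a|\prod_{a'\ne a}|P_{a'}|\le|P|/M. \qquad\square$$

## C Fiber Size under the Fourier Coil Model

### C.1 Fourier Coefficients of Wrapped Gaussians

We use the classical fact that heat flow on the circle does not increase the number of sign changes of a bounded piecewise continuous real function (Pólya, 1933).

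**Lemma 5.** *Let $r\ge1$ and*

$$a_j=\sum_{p=1}^rw_p\,e^{2\pi\mathrm i\,jx_p-2\pi^2j^2v_p},$$

*where the pairs $(x_p,v_p)\in(\mathbb R/\mathbb Z)\times(0,\infty)$ are distinct and the complex weights are nonzero. For every integer $q\ge0$, more than $q$ of the numbers $a_j$ with $|j|<r(q+1)$ are nonzero.*

*Proof.* First let $q=0$, and suppose $a_j=0$ for $|j|<r$. The same then holds for the real parts of the weights and for their imaginary parts. We may therefore assume real weights.

Let $\Phi$ be the corresponding combination of wrapped Gaussians, whose Fourier coefficients are the $a_{-j}$. It is real analytic. It is nonzero, because the terms of least variance dominate $a_j$ along a sequence $j\to\infty$.

We obtain $\Phi$ by running the heat flow and inserting the mass $w_p\delta_{x_p}$ when the remaining variance is $v_p$. Replace each mass by a multiple of the indicator of an arc, with the same integral. Choose the arc so short that this function dominates what is already present there. Each insertion after the first adds at most two sign changes. Letting the arcs shrink shows that $\Phi$ has at most $2(r-1)$ sign changes.

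Some nonzero real trigonometric polynomial of degree less than $r$ therefore has the same sign as $\Phi$. Its integral against $\Phi$ is positive, which contradicts the vanishing of the coefficients.

For general $q$, suppose the nonzero terms with $|j|<r(q+1)$ have indices in a set $E$ with $|E|\le q$. Multiply $a_j$ by

$$\prod_{l\in E}\big(e^{-2\pi^2j^2}-e^{-2\pi^2l^2}\big).$$

The product is a sequence of the same form with at most $r(q+1)$ terms. Its terms of least variance do not cancel, yet it vanishes for $|j|<r(q+1)$. This contradicts the case $q=0$. □

### C.2 Proof of Proposition 2

Suppose the fiber $T=\{1,\dots,r\}$ satisfies (4) and $R\ge58r^5$. We show that (4) imposes more independent conditions on the coil than the fiber has parameters.

**A lattice direction.** For $e\in\mathbb Z^3$, consider

$$E(e)=\Big(\sum_{p:\,\Sigma_p=\Sigma_1}w_pe^{2\pi\mathrm i\,e\cdot\mu_p}\Big)\prod_{p:\,\Sigma_p\ne\Sigma_1}e^\top(\Sigma_p-\Sigma_1)e\ \prod_{p=1}^r\theta^\top\Sigma_pe .$$

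The centers in the first factor are distinct points of $\Omega$, so they define distinct characters of $\mathbb Z^3$. The remaining factors form a nonzero polynomial of degree less than $3r$. Hence $E$ is not identically zero.

In each coordinate, $E$ satisfies a linear recurrence of order at most $3r^2$ that can be run in both directions. It therefore cannot vanish on all of $\{1,\dots,3r^2\}^3$. Fix $e$ in this box with $E(e)\ne0$.

**Many independent conditions.** Put

$$G_j(t)=\sum_{p=1}^r\widehat\phi_p(-je)\,e^{4\pi^2tj\,\theta^\top\Sigma_pe}.$$

The sequence $G_j(0)$ has the form in Lemma 5, with $x_p=e\cdot\mu_p$ and $v_p=e^\top\Sigma_pe$. After equal pairs are merged, at least one term remains. Indeed, $E(e)\neq0$ shows that the terms of variance $v_1$ are exactly those with $\Sigma_p=\Sigma_1$, and that they do not cancel.

Lemma 5 with $q=10r^2$ shows that more than $10r^2$ of the functions $G_j$ with $|j|<11r^3$ are nonzero. For these indices, $|je|\le33\sqrt3\,r^5\le R$, so $je\in\Lambda$.

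The largest exponent present in a nonzero $G_j$ is $4\pi^2j\,\theta^\top\Sigma_pe$ for some $p$. Since every $\theta^\top\Sigma_pe$ is nonzero, a given value arises from at most $r$ indices $j$. There are therefore more than $10r$ distinct largest exponents, and the corresponding $G_j$ are linearly independent.

Equating the coefficient of each exponential in (4) to zero thus gives a linear system for $(\beta_{c,\kappa})_{\kappa\in\Lambda}$ of rank greater than $10r$.

**Few parameters.** The entries of this system are sums of the numbers $\widehat\phi_p(-\kappa)$. Because $\kappa$ is an integer vector, they lie in the field generated by

$$w_p,\qquad e^{2\pi\mathrm i\mu_{p,l}}\ \ (1\le l\le3),\qquad e^{-2\pi^2(\Sigma_p)_{ll'}}\ \ (1\le l\le l'\le3),$$

for $p=1,\dots,r$. These are $10r$ numbers. By (5), the $L$ coefficients of the coil have transcendence degree less than $L$ over $\mathbb Q$. This contradicts their algebraic independence. □
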